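# Closed-loop input design for FIR identification from binary observations: nearly sharp bounds on the experiment length

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite impulse response system of known length $L$ and unit norm is observed through a comparator whose threshold is fixed at zero. The input is real-valued, has average power at most one and may depend on past binary outputs. The measurement noise is white and Gaussian, with standard deviation $\sigma\in[0,1]$. We prove that the number of samples needed to identify every such system to accuracy $\varepsilon\le1/4$, with probability $0.9$, lies between $cL(\log(1/\varepsilon)+\sigma^2/\varepsilon^2)$ and $CL(\log(1/\varepsilon)+\sigma^2/\varepsilon^2+\log^2L)$, where $c$ and $C$ are absolute constants. The term $L\sigma^2/\varepsilon^2$ is needed even with unquantized outputs. For $L\ge4$, every open-loop input needs at least $cL\sigma/\varepsilon^2$ samples with noise and $cL/\varepsilon$ without it. For $\sigma=0$ and fixed $L$, we also give a deterministic design of length $(L+o(1))\log_2(1/\varepsilon)$, in which the coefficient $L$ cannot be lowered below $L-1$.

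*Key words:* System identification; binary observations; input design; time complexity; determinantal point processes.

## 1 Introduction

A comparator is the cheapest sensor that can be built into a self-testing device, but the saving in hardware is paid for in test time. Jafari, Juillard & Roger (2012) showed that a finite impulse response (FIR) system can be identified recursively, up to its gain, from the sign of its output, with neither dither nor an adjustable threshold. They left open the design of an optimal input. We ask how short the experiment can be made when the input is the only thing that the designer controls.

Time complexity with binary sensors was studied by Wang, Zhang & Yin (2003). Casini, Garulli & Vicino (2007, 2011) improved their bound, solved the design problem for a scalar gain and derived suboptimal inputs for FIR models. These inputs excite the coefficients separately, at a cost quadratic in the length $L$. Their setting has a nonzero threshold and bounded noise, so it differs from ours. Godoy et al. (2014) optimize the Fisher information of a quantized experiment numerically.

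Stronger results are known when more can be controlled. Adaptive thresholds give exponential convergence without noise (Baraniuk et al., 2017), and they lose only a factor $\pi/2$ in Gaussian noise (You, 2015; Wang et al., 2017). A sensor that computes with the unquantized output can remove even this factor (Liu et al., 2026). If each regressor can be chosen separately, active perceptrons learn a halfspace from about $L\log(1/\varepsilon)$ signs (Dasgupta et al., 2009; Yan & Zhang, 2017). In an FIR system, however, consecutive regressors share $L-1$ entries. Loading a prescribed regressor takes $L$ samples, so these methods again lead to a cost quadratic in $L$.

The present work removes this extra factor $L$ while keeping the threshold at zero. For a unit-norm system, a real-valued closed-loop input of unit power and white Gaussian noise of level $\sigma\le1$, we reach accuracy $\varepsilon$ with probability $0.9$ in
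$$O\big(L(\log(1/\varepsilon)+\sigma^2/\varepsilon^2+\log^2L)\big)$$
samples. The first term is the number of bits to be learned, and the second is what an ideal converter would need. The constant is absolute, and nothing is assumed about the zeros, the delay or the dynamic range of the system. The main device is an input that makes the predicted output vanish at a random set of times, drawn from a determinantal point process.

Section 2 sets out the framework. Section 3 constructs the inputs and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Notations and framework

The system is
$$y_k=\theta^\top\phi_k+b_k,\qquad s_k=\operatorname{sgn}(y_k),\qquad \phi_k=[u_k,\dots,u_{k-L+1}]^\top,\tag{1}$$
with $\operatorname{sgn}(0)=1$ and $u_k=0$ for $k\le0$. Only $u_k$ and $s_k$ are available.

**Assumption 1.** The length $L\ge2$ is known and $\|\theta\|=1$.

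**Assumption 2.** The $b_k$ are independent $\mathcal N(0,\sigma^2)$ variables, where $\sigma\in[0,1]$ is known.

A *closed-loop experiment* of length $N$ chooses each $u_k\in\mathbb R$ as a function of $s_1,\dots,s_{k-1}$ and of an independent random seed, subject to
$$\textstyle\sum_{k=1}^Nu_k^2\le N.\tag{2}$$
It then returns an estimate $\hat\theta$. It is *open-loop* if the input depends on the seed only. It has *accuracy* $\varepsilon$ if $P(\|\hat\theta-\theta\|\le\varepsilon)\ge0.9$ for every unit vector $\theta$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We often use the inequality $\|x/\|x\|-g\|\le2\|x-g\|$, valid for $x\neq0$ and $\|g\|=1$.

## 3 Identification algorithm and its convergence

### 3.1 Basic approach in the noise-free case

A sign is informative only when the predicted output is no larger than its uncertainty. We therefore make the predicted output a pulse train, as in zero-forcing equalization (Lucky, 1965), and run $L-1$ bisections between the pulses.

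**Theorem 1.** *Let Assumption 1 hold, with $\sigma=0$, and let $\eta>0$. For every $\varepsilon\in(0,1)$, there is a deterministic closed-loop experiment with $|u_k|\le1$, of length at most*
$$(1+\eta)L\log_2(1/\varepsilon)+C(L,\eta),$$
*that gives $\|\hat\theta-\theta\|\le\varepsilon$ for every $\theta$.*

**PROOF.** Write $x[0],\dots,x[L-1]$ for the taps of $x$, and $x(z)=\sum_lx[l]z^l$. Fix a unit vector $\theta^\circ$, and choose $\kappa>0$ so that $\theta^\circ(z)\ne0$ whenever $z^L=1/\kappa$. For a unit vector $x$ near $\theta^\circ$, define the real sequence
$$p_k=\frac1L\sum_{z^L=1/\kappa}\frac{z^{-k}}{x(z)},\qquad\text{so that}\quad p_{k+L}=\kappa p_k .$$
Put $d_i(\theta)=(\theta*p)_i$ for $1\le i<L$. These numbers all vanish exactly when $\theta(z)/x(z)$ is constant on the $L$ roots, that is, when $\theta\in\mathbb Rx$. Let $P$ be the projection on $x^\perp$. By continuity, there is a constant $A=A(\theta^\circ)$ such that, for all $x$ near $\theta^\circ$ and all $\theta\in\mathbb R^L$,
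$$\|P\theta\|/A\le\max_i|d_i(\theta)|\le A\|P\theta\| .$$

Suppose that $\|\theta-x\|\le\delta\le1/2$ is known, and set $\rho=A\delta$. After shifting the time origin, apply $u_k=p_k+v_k$ for $-L<k<nL$, where $v$ is defined as follows. The test points are
$$t_{qL}=0,\qquad t_i=0,\qquad t_{(q+1)L+i}=t_{qL+i}+2^{-q-1}\rho\,s_{qL+i}\qquad(q\ge0,\ 1\le i<L).$$
Let $l_0$ be the first index with $\theta^\circ[l_0]\ne0$. Set $v_k=0$ for $k\le-l_0$, and determine $v_{k-l_0}$ for $k\ge1$ from
$$(\theta^\circ*v)_k=-\kappa^{\lfloor k/L\rfloor}t_k .$$
This rule is causal, because $t_k$ uses outputs only up to time $k-L<k-l_0$. It gives $|v_k|\le C(\theta^\circ,n)\rho$.

For $k=qL+i<nL$ with $q\ge0$ and $1\le i<L$, we have
$$\kappa^{-q}y_k=d_i(\theta)-t_k+\kappa^{-q}((\theta-\theta^\circ)*v)_k .$$
If $\theta$ lies in a small enough ball around $\theta^\circ$, depending on $n$ but not on $\delta$, the last term is at most $2^{-n}\rho$ in modulus. A comparison can then be wrong only when $|d_i(\theta)-t_k|\le2^{-n}\rho$. Induction on $q$ gives
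$$|d_i(\theta)-t_{qL+i}|\le(2^{-q}+2^{-n})\rho,\qquad q\le n .$$
Take as the new estimate any unit vector $x'$ with $\|x'-x\|\le\delta$ that satisfies these inequalities for $q=n$. Then
$$\|x'-\theta\|\le2\|P(x'-\theta)\|\le8A^22^{-n}\delta .$$

Choose $n$ so that $8A^22^{-n}\le2^{-(n+1)/(1+\eta)}$, and then choose the ball around $\theta^\circ$. A run uses fewer than $(n+1)L$ samples, so each bit of accuracy costs at most $(1+\eta)L$ samples.

Finitely many of these balls, with their radii halved, cover the sphere. Let $\delta_0\le1/2$ be smaller than all the halved radii. Once $\delta\le\delta_0$, the estimate $x$ determines a ball that contains both $x$ and $\theta$, and the runs can be iterated.

To reach accuracy $\delta_0$, load the points of a $\delta_0/4$-net of the sphere as regressors, one after another. Two unit vectors at distance greater than $\delta_0$ are separated by the net point closest to their normalized difference. Finally, all inputs are bounded in terms of $L$ and $\eta$, and rescaling them changes no sign. ∎

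This argument gives no useful bound on $C(L,\eta)$, and the inverse filter may need a large input power, which matters when there is noise. The rest of the section develops a design that is uniform in $L$, $\sigma$ and $\theta$.

### 3.2 Block experiments

Pad $\theta$ with a zero if necessary, so that its length $M=2m$ is even. Let
$$T(x[0],\dots,x[M-1])=(-x[M-1],x[0],\dots,x[M-2]).$$
For any $\phi\in\mathbb R^M$, an input of $2M-1$ samples and energy at most $2\|\phi\|^2$ makes the regressor run through $\phi,T\phi,\dots,T^{M-1}\phi$. We call this a *block*. It returns
$$s_k=\operatorname{sgn}(\langle\theta,T^k\phi\rangle+b_k),\qquad0\le k<M .$$
Every block used below satisfies $E\|\phi\|^2\le M$, conditionally on the past.

An orthogonal change of coordinates identifies $\mathbb R^M$ with $\mathbb C^m$, where $\langle x,y\rangle=\operatorname{Re}\sum_\omega x_\omega\bar y_\omega$, in such a way that $(Tx)_\omega=\zeta_\omega x_\omega$ with $\zeta_\omega=e^{\mathrm i\pi(2\omega-1)/M}$. We call $\omega\in\{1,\dots,m\}$ a *frequency*. Spans, projections and determinants remain real. Parseval's identity gives, for $x\in\mathbb C^m$ and real $c_k$,
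$$\sum_{k=0}^{M-1}\Big(\operatorname{Re}\sum_\omega\zeta_\omega^kx_\omega\Big)^2=m\|x\|^2,\qquad\sum_\omega\Big|\sum_{k=0}^{M-1}c_k\zeta_\omega^k\Big|^2=m\sum_kc_k^2.\tag{3}$$

**Lemma 2.** *Let $\psi$ be a centred Gaussian vector with covariance $\Sigma\preceq I$. Let $y_k$ be $\langle g,T^k\psi\rangle$ plus independent centred Gaussian noise, and let $s_k=\operatorname{sgn}(y_k)$. For a fixed set $Z\subset\{0,\dots,M-1\}$, put $\hat s_\omega=\sum_{k\in Z}s_k\zeta_\omega^k$. Then, with $0/0=0$,*
$$E[s_kT^k\psi]=\sqrt{2/\pi}\;\frac{T^k\Sigma T^{-k}g}{\sqrt{\operatorname{Var}y_k}},\tag{4}$$
$$E\Big\|\sum_{k\in Z}s_kT^k\psi\Big\|^2\le\sum_\omega E|\hat s_\omega|^2\,E|\psi_\omega|^2+4|Z|^2.\tag{5}$$

**PROOF.** Formula (4), due to Bussgang (1952), follows by regressing $T^k\psi$ on $y_k$. For (5), fix $j,k\in Z$ and let $\psi'=E[\psi\mid y_j,y_k]$. Its covariance has rank at most two and is dominated by $I$, so $E\|\psi'\|^2\le2$. Since $\psi-\psi'$ is centred and independent of $(y_j,y_k)$,
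$$\operatorname{Cov}(s_js_k,\langle T^j\psi,T^k\psi\rangle)=\operatorname{Cov}(s_js_k,\langle T^j\psi',T^k\psi'\rangle)\le4 .$$
Sum over $j$ and $k$. The products of expectations add up to the first term on the right of (5). ∎

The simplest block uses weights $a_\omega\in[0,1]$ and $\phi_\omega=\sqrt{a_\omega}\,\Gamma_\omega$, where $\Gamma$ is standard Gaussian in $\mathbb R^M$. For this block, put
$$g_\omega=\sqrt{a_\omega}\,\theta_\omega,\qquad D=\|g\|^2+\sigma^2,\qquad Q=m\max_\omega|g_\omega|^2+\sigma^2,\qquad X=\frac{\sqrt{\pi/2}}M\sum_{k=0}^{M-1}s_kT^k\Gamma .$$
Note that $D\le Q\le mD$.

**Lemma 3.** *If $D>0$, then $EX=g/\sqrt D$, $E\|X\|^2\le8$, and $E|X_\omega|^2\le CQ/(mD)$ for every $\omega$.*

**PROOF.** The first two claims follow from (3)–(5). By (3), the correlation matrix $R$ of the outputs has norm at most $Q/D$. By the arcsine law, the matrix $(E[s_js_k])$ is a convex combination of entrywise odd powers of $R$. Schur's inequality bounds the norm of each power by $\|R\|$. Hence $E|\hat s_\omega|^2\le MQ/D$.

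We have $X_\omega=\sqrt{\pi/2}\,\hat s_\omega\Gamma_\omega/M$. The density of $\Gamma_\omega$ at $z$, multiplied by $|z|^2$, is at most $C$ times the density of $\sqrt2\,\Gamma_\omega$. So $E|\hat s_\omega\Gamma_\omega|^2$ is at most $C$ times the value that $E|\hat s_\omega|^2$ takes when $g_\omega$ is replaced by $\sqrt2g_\omega$. This replacement at most doubles $Q/D$. ∎

Taking medians of means of the real and imaginary parts, $C\eta^{-2}\log(M/\gamma)$ such blocks give a vector $\bar X$ that satisfies, with probability at least $1-\gamma$,
$$\max_\omega|\bar X_\omega-g_\omega/\sqrt D|\le\eta\sqrt{Q/(mD)}.\tag{6}$$

### 3.3 Equalization

Strong frequencies mask weak ones at the comparator. We uncover the weak ones by running a gain control on all frequencies at once. From now on, $\varepsilon\le1/4$ and $\tau=\max(\sigma,\varepsilon)$.

**Lemma 4.** *With $C(\log(1/\tau)+\log^2L)$ blocks, one can compute a unit vector $\tilde\theta$ such that, with probability at least $0.98$,*
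$$|\tilde\theta_\omega-\theta_\omega|\le\big(|\theta_\omega|+\tau/\sqrt m\big)/100\quad\text{for all }\omega.\tag{7}$$

**PROOF.** Start with $a_\omega=1$. Each round flags some frequencies and halves their weights. Every other weight becomes $\min(1,2a_\omega)$. Primes denote values after the round, and expectations are conditional on the past.

Let $\Lambda$ be either $D$ or $Q$, and put
$$Y_\omega=\frac{\Lambda}{a_\omega(m|\theta_\omega|^2+\tau^2)} .$$
Suppose that the flagging rule satisfies, for some $B\ge10$:

(i) $E\Lambda'\le0.55\Lambda+\sigma^2/2$;

(ii) if $m|g_\omega|^2\le\Lambda/B$, then $\omega$ is flagged with probability at most $0.01$.

We claim that
$$EY'_\omega\le\tfrac23Y_\omega+4B.\tag{8}$$
We always have $Y_\omega'\le4Y_\omega$, so assume $Y_\omega>B$. Then (ii) applies. If $a_\omega\le1/2$, then $EY'_\omega/Y_\omega\le1.05/2+0.04$. If $a_\omega=1$, then $\sigma^2\le\tau^2\le\Lambda/10$, so $EY'_\omega/Y_\omega\le0.6+0.04$. This proves (8).

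*First rule, with $\Lambda=D$.* Take two independent averages $X^1$ and $X^2$ of $n$ copies of $X$. Flag $\omega$ if
$$|X^1_\omega-X^2_\omega|<|X^1_\omega|/200 .$$
If $\omega$ is not flagged, then $|g_\omega|/\sqrt D\le201\sum_{i=1,2}|X^i_\omega-g_\omega/\sqrt D|$. By Lemma 3, the expected sum of $|g_\omega|^2$ over the unflagged frequencies is at most $CD/n$. Thus $ED'\le(D+\sigma^2)/2+CD/n$, and (i) holds for a large absolute constant $n$.

For (ii), remove the contribution of $\Gamma_\omega$ from the outputs of all $2n$ blocks. Each sign changes with probability at most $|g_\omega|/\sqrt D\le(mB)^{-1/2}$. For $B=CM$, the probability that any of the $2nM$ signs changes is at most $1/200$. Computed with the modified signs, $X^2_\omega$ has a rotation-invariant law and is independent of $X^1_\omega$, so a flag has probability at most $\arcsin(1/200)/\pi$. This proves (ii).

Initially $Y_\omega\le2/\tau^2$. After $C\log(2/\tau)$ rounds, (8) bounds the unconditional mean of $Y_\omega$ by $CM$. Markov's inequality, a union bound and $Q\le mD$ then give, with probability at least $0.99$,
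$$\frac{Q}{a_\omega(m|\theta_\omega|^2+\tau^2)}\le CM^3\quad\text{for all }\omega .$$

*Second rule, with $\Lambda=Q$.* Use (6) with $\eta=0.01$. Put $F=\max(m^{-1/2},\max_\omega|\bar X_\omega|)$, and flag $\omega$ if $|\bar X_\omega|\ge F/10$.

Write $q=\sqrt{Q/(mD)}$. The number $\max(m^{-1/2},\max_\omega|g_\omega|/\sqrt D)$ lies in $[q/\sqrt2,q]$, so (6) gives $0.69q\le F\le1.01q$. Hence unflagged frequencies have $m|g_\omega|^2\le Q/80$, and flagged ones have $m|g_\omega|^2>Q/400$. Whenever (6) holds, (i), (ii) and (8) therefore hold deterministically, with $B=400$. After $C\log M$ rounds, $Y_\omega\le C$ for all $\omega$.

Apply (6) once more, with a small constant $\eta$. It gives
$$\big|\sqrt D\,\bar X_\omega/\sqrt{a_\omega}-\theta_\omega\big|\le C\eta\big(|\theta_\omega|+\tau/\sqrt m\big).$$
Since $\tau\le1$, the vector $(\sqrt D\bar X_\omega/\sqrt{a_\omega})_\omega$ has norm $1+O(\eta)$. Its normalization does not involve $D$ and satisfies (7). With $C\log M$ blocks per use of (6), all these uses succeed together with probability at least $0.99$. ∎

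### 3.4 Refinement by nulling the predicted output

Let $g$ be an unknown unit vector in a Euclidean space $V$, and let $e$ be a known unit vector with $\|e-g\|\le1/2$. Put $\alpha=\langle g,e\rangle\ge7/8$ and $g^*=g/\alpha$. Let $K$ be a known closed convex set with
$$g^*\in K\subset K_0=\{x\in V:\langle x,e\rangle=1,\ \|x\|\le2\}.$$
For $x\in K$, write $z=g^*-x$ and $r=\|z\|$. Since $z\perp e$, we have $\langle z,x\rangle^2\le r^2(\|x\|^2-1)$, and hence
$$\operatorname{dist}(z,\mathbb Rx)\ge r/2.\tag{9}$$

A *probe* with known parameters $d\ge1$ and $\nu\ge0$ is a procedure that, given $x\in K$, uses one block and returns $\xi\in V$ such that, conditionally on the past,
$$\|E\xi\|\le C,\qquad E\|\xi\|^2\le Cd,\qquad\langle E\xi,z\rangle\ge c\,\frac{r^2}{r+\nu}.\tag{10}$$

The next lemma turns a probe into an estimator. Its self-correcting step size follows the ideas of noisy search (Feige et al., 1994) and of the drift analysis of step-size adaptation (Akimoto et al., 2018).

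**Lemma 5.** *Suppose that a probe is available and that a given unit vector is known to be within $\rho$ of $g$. For $\delta>0$ and $\gamma\in(0,1)$, one can find a unit vector within $\delta$ of $g$, with probability at least $1-\gamma$, using at most*
$$Cd\Big(\log\Big(2+\frac\rho{\gamma\delta}\Big)+\frac{\nu^2}{\gamma^3\delta^2}\Big)$$
*blocks.*

**PROOF.** If $\rho\ge1/4$, start from any point of $K$. Otherwise, rescale the given vector so that its inner product with $e$ is one, and project it on $K$. In both cases $r\le C\rho$. It suffices to reach $r\le\delta$, because normalizing two vectors of norm at least one does not increase their distance.

Put $h_*=\max(\nu,\gamma\delta/3)$. A *trial* at scale $h\ge h_*$ consists of $n$ steps
$$x\leftarrow\operatorname{Proj}_K(x+\eta h\bar\xi),$$
where $\bar\xi$ is the average of $Bd$ fresh probes at the current point. Call the trial *good* if every average is within $c_1=c/34$ of its conditional mean, where $c$ is the constant in (10).

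In a good trial, $\|\bar\xi\|\le C$, and $\langle\bar\xi,z\rangle\ge c_1r$ whenever $r\ge h/16$. For a small absolute constant $\eta$, a step with $r\ge h/16$ therefore lowers $r$ by at least $\eta c_1h/2$, and any other step ends with $r\le h/8$. Take $n=\lceil2/(\eta c_1)\rceil$. A good trial then satisfies
$$r_{\rm end}\le\max(h/8,\ r_{\rm start}-h).\tag{11}$$
By Chebyshev's inequality, a large absolute constant $B$ makes each trial good with probability at least $1-1/300$.

If the end point of a trial is at distance at least $h$ from its start, discard the trial and double $h$. Otherwise accept the end point and replace $h$ by $\max(h/2,h_*)$. Let $W=\max(h,16r^2/h)$, and let $W'$ be its next value.

- If a good trial is discarded, (11) forces $r_{\rm start}>h/2$, and so $W'=W/2$.
- If a good trial is accepted, (11) forces $r_{\rm end}\le h/8$, and so $W'\le W/2+h_*$.
- After any trial, the error has grown by at most $h$, and so $W'\le68W$.

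Thus $EW'\le\frac34W+h_*$. Start with $h=\max(\rho,h_*)$. After $C\log(2+\rho/h_*)$ trials, $EW\le5h_*$. Since $r\le W/4$, we have $r\le R:=3h_*/\gamma$ with probability at least $1-\gamma/2$. If $\nu\le\gamma\delta/3$, the proof is complete.

Otherwise $R=3\nu/\gamma$. Intersect $K$ with the ball of radius $R$ around the current point. On this set, (10) gives $\langle E\xi,z\rangle\ge\kappa r^2$, where $\kappa=c/(3R)$. Projected steps with one probe each and step sizes $1/(\kappa(t+1))$, $t\ge1$, satisfy
$$Er_{t+1}^2\le\frac{t-1}{t+1}Er_t^2+\frac{Cd}{\kappa^2(t+1)^2}.$$
By induction, $Er_t^2\le Cd/(\kappa^2t)$ for $t\ge2$. Markov's inequality finishes the proof. ∎

It remains to build a probe with $d=1$ in a space of large dimension. This requires many informative signs from a single block. Forcing the predicted output to vanish at many times also removes excitation from the input. A determinantal choice of these times lets us compute exactly how much excitation is left.

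**Lemma 6.** *Let $\Omega$ be a set of $p$ frequencies, and let $V$ be the space of vectors supported on $\Omega$. For known weights $w_\omega\in[0,1]$ supported on $\Omega$, put $G_\omega=w_\omega\theta_\omega$ and $g=G/\|G\|$. Assume that $p\max_\omega|g_\omega|^2\le4$, and let $e$ be as above. Then*
$$K=\{x\in K_0:\ p\max_\omega|x_\omega|^2\le6\}$$
*contains $g^*$ and admits a probe with $d=1$ and any $\nu\ge\nu_0:=\sigma\sqrt{p/m}/\|G\|$.*

**PROOF.** The inclusion $g^*\in K$ follows from $\alpha\ge7/8$. Given $x\in K$, put $v_k=\sqrt{p/(6m)}\,T^{-k}x$ for $0\le k<M$, and let $\beta=\|v_k\|^2$. By (3) and $1\le\|x\|\le2$,
$$\textstyle\sum_kv_kv_k^\top\preceq I,\qquad p/3\le M\beta\le4p/3 .$$
Draw $Z\subset\{0,\dots,M-1\}$ with probability proportional to the Gram determinant of $(v_k)_{k\in Z}$. Let $\Pi$ be the projection, within $V$, on the orthogonal complement of these vectors. With $\Gamma$ standard Gaussian in $V$, set
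$$\psi=\Pi\Gamma,\qquad\phi_\omega=\sqrt{m/p}\;w_\omega\psi_\omega,\qquad\xi=\frac1p\sum_{k\in Z}s_kT^k\psi .$$
Then $E\|\phi\|^2\le M$. Moreover, $s_k$ is the sign of $\langle g,T^k\psi\rangle$ plus noise of variance $\nu_0^2$.

*The mean.* Let $H=(I+\sum_kv_kv_k^\top)^{-1}$, so that $H\succeq I/2$. For every $y\in V$,
$$E\big[\mathbf 1_{k\in Z}\|\Pi y\|^2\big]=\langle v_k,Hv_k\rangle\langle y,Hy\rangle-\langle v_k,Hy\rangle^2.\tag{12}$$
This is a conditional form of the known identity $E\Pi=H$ (see Dereziński et al., 2020). To prove it, expand $\det(I+\sum_jt_jv_jv_j^\top+t\,yy^\top)$ into Gram determinants by the Cauchy–Binet formula. Differentiate in $t_k$ and $t$ at the point where all $t_j=1$ and $t=0$, and multiply by $\det H$. Adding $y$ to the family $(v_j)_{j\in Z}$ multiplies its Gram determinant by $\|\Pi y\|^2$, so the result is the left side of (12). The formula for a rank-two update of a determinant gives the right side.

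The right side of (12) is at least a quarter of the Euclidean Gram determinant of $v_k$ and $y$. Take $y=T^{-k}z$ and put $\Pi_k=T^k\Pi T^{-k}$. Using (9),
$$E\sum_{k\in Z}\|\Pi_kz\|^2\ge M\beta r^2/16\ge pr^2/48 .$$
For $k\in Z$ we have $\Pi_kx=0$, so $\Pi_kg=\alpha\Pi_kz$. Applying (4) conditionally on $Z$,
$$\langle E\xi,z\rangle=\frac{\sqrt{2/\pi}}p\,E\sum_{k\in Z}\frac{\alpha\|\Pi_kz\|^2}{\sqrt{\alpha^2\|\Pi_kz\|^2+\nu_0^2}}\ge c\,\frac{r^2}{r+\nu}.$$

*The second moment.* Let $f_k=(\zeta_\omega^k)_{\omega\in\Omega}$, and define
$$F(Z)=\sup_{y\in V,\ \|y\|\le1}\ \sum_{k\in Z}|\langle f_k,y\rangle| .$$
By (5), applied conditionally on $Z$,
$$p^2E\|\xi\|^2\le2EF(Z)^2+4E|Z|^2 .$$
Adding $v_k$ to a family multiplies its Gram determinant by at most $\beta$. Hence, given the status of the other indices, $k$ belongs to $Z$ with probability at most $\beta$. Revealing the indices in turn, we can couple $Z$ inside a set $Z'$ whose indicators $\chi_k$ are independent Bernoulli$(\beta)$ variables. In particular, $E|Z|^2\le Cp^2$.

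By (3), $\sum_k|\langle f_k,y\rangle|\le\sqrt{Mm}\,\|y\|$. Therefore
$$F(Z)\le F(Z')\le\beta\sqrt{Mm}+\sup_{\|y\|\le1}\Big|\sum_k(\chi_k-\beta)|\langle f_k,y\rangle|\Big| .$$
We bound the supremum as in the theory of random submatrices (Bourgain & Tzafriri, 1987). By symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12), its $L^2$ norm is at most
$$4\Big(E\Big\|\sum_k\epsilon_k\chi_kf_k\Big\|^2\Big)^{1/2}=4\sqrt{M\beta p}\le Cp,$$
where the $\epsilon_k$ are independent random signs. Thus $E\|\xi\|^2\le C$, which also bounds $\|E\xi\|$. ∎

### 3.5 The complete algorithm

**Theorem 7.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1/4]$ there is a closed-loop experiment of accuracy $\varepsilon$ and length*
$$N\le CL\Big(\log\frac1\varepsilon+\frac{\sigma^2}{\varepsilon^2}+\log^2L\Big).$$

**PROOF.** We split the frequencies into $O(\log L)$ groups, estimate the direction of $\theta$ on each group, and then estimate the relative gains of the groups. Each step is analysed conditionally on the success of the previous ones.

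*Step 1: grouping.* Apply Lemma 4. Call $\omega$ *strong* if $|\tilde\theta_\omega|>\tau/\sqrt m$, and *weak* otherwise. By (7), $\|\tilde\theta-\theta\|\le0.02$, strong frequencies satisfy $|\tilde\theta_\omega-\theta_\omega|\le|\tilde\theta_\omega|/40$, and the weak part $\theta^{\rm w}$ of $\theta$ has norm at most $2\tau$.

Number the strong frequencies so that $|\tilde\theta_1|\ge\dots\ge|\tilde\theta_n|$. If there are none, Step 2 is omitted and all sums over $j$ are empty. For $0\le j\le J=\lceil\log_2n\rceil$, let
$$\Omega_j=\{1,\dots,\min(2^j,n)\},\qquad p_j=|\Omega_j|,\qquad B_j=\Omega_j\setminus\Omega_{j-1},$$
with $\Omega_{-1}=\emptyset$. Put $\lambda_0=|\tilde\theta_1|$ and $\lambda_j=|\tilde\theta_{2^{j-1}}|$ for $j\ge1$, so that $1\ge\lambda_0\ge\dots\ge\lambda_J>\tau/\sqrt m$. On $\Omega_j$, define
$$w^j_\omega=\min(1,\lambda_j/|\tilde\theta_\omega|),\qquad G^j=w^j\theta,\qquad n_j=\|G^j\|,\qquad g^j=G^j/n_j .$$

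We have $w^j=1$ on $B_j$. Also $w_\omega^j|\tilde\theta_\omega|\le\lambda_j$, with equality on at least half of $\Omega_j$. It follows that
$$\tfrac12\lambda_j\sqrt{p_j}\le n_j\le2\lambda_j\sqrt{p_j},\qquad p_j\max_\omega|g^j_\omega|^2\le4 .$$
The normalization $e^j$ of $w^j\tilde\theta$ is within $1/20$ of $g^j$. So Lemma 6 gives a probe for $g^j$, with $d=1$ and $\nu_j=2\sigma/(\sqrt m\,\lambda_j)$.

*Step 2: strong frequencies.* Let $q_j=(p_j/m)^{1/8}$, so that $\sum_jq_j\le C$. For a small absolute constant $c_0$, put
$$\gamma_j=c_0q_j,\qquad\delta_j=\frac{c_0\varepsilon q_j}{\lambda_j\sqrt{p_j}} .$$
For $j=J,J-1,\dots,0$, use Lemma 5, with failure probability $\gamma_j$, to find a unit vector $x^j$ within $\delta_j$ of $g^j$. For $j=J$, start from $e^J$ with $\rho=1$.

For $j<J$, we have $G^j=A_jG^{j+1}$. Here the known diagonal map $A_j$ equals $w^j/w^{j+1}$ on $\Omega_j$ and zero elsewhere, and $\|A_j\|\le\lambda_j/\lambda_{j+1}$. Hence
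$$\Big\|\frac{n_{j+1}}{n_j}A_jx^{j+1}-g^j\Big\|\le C\delta_{j+1}.\tag{13}$$
We may therefore start from the normalization of $A_jx^{j+1}$, with $\rho=C\delta_{j+1}$. If that vector is zero, (13) shows that any unit vector will do.

Since $\delta_{j+1}/\delta_j\le C\lambda_j/\lambda_{j+1}$, the logarithmic costs in Lemma 5 telescope. Their sum is at most
$$C\big(\log(M/\varepsilon)+\log(\lambda_0/\lambda_J)+J\log M\big)\le C\big(\log(1/\varepsilon)+\log^2L\big).$$
The remaining costs add up to
$$C\sum_j\frac{\nu_j^2}{\gamma_j^3\delta_j^2}\le C\frac{\sigma^2}{\varepsilon^2}\sum_jq_j^3\le C\frac{\sigma^2}{\varepsilon^2}.$$
Let $z^j$ and $\theta^j$ be the restrictions of $x^j$ and $\theta$ to $B_j$. Then
$$\|\theta^j-n_jz^j\|\le n_j\delta_j\le2c_0\varepsilon q_j.\tag{14}$$
We take $c_0$ small enough that these errors sum to at most $\varepsilon/8$ and $\sum_j\gamma_j\le0.01$.

*Step 3: weak frequencies.* Apply Lemma 3 with $a_\omega=1$ on the weak frequencies and $a_\omega=0$ elsewhere, so that $D\le5\tau^2$. Average $C\tau^2/\varepsilon^2$ copies of $X$, and call $z^{\rm w}$ the restriction of the average to the weak frequencies. With probability at least $0.99$, $\|\sqrt Dz^{\rm w}-\theta^{\rm w}\|\le\varepsilon/8$. This is trivial if $D=0$.

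The known space $U=\operatorname{span}(z^{\rm w},z^0,\dots,z^J)$ has dimension $d\le C\log L$, and $\operatorname{dist}(\theta,U)\le\varepsilon/4$. Let $g$ and $e$ be the normalized projections of $\theta$ and $\tilde\theta$ on $U$. Then $\|g-\theta\|\le\varepsilon/2$ and $\|e-g\|\le1/2$.

*Step 4: rough gains.* For each $j$ with $\lambda_j\ge\varepsilon$, put
$$\ell_j=\prod_{i<j}\|A_ix^{i+1}\|^{-1}.$$
We have $\sum_{i\le j}\delta_i\le Cc_0\varepsilon/\lambda_j$, which is small. Taking norms in (13) and multiplying, we obtain
$$|n_0\ell_j-n_j|\le Cn_j\varepsilon/\lambda_j\le C\varepsilon\sqrt{p_j}.$$
If $\lambda_j<\varepsilon$, then $\|\theta^j\|\le2\varepsilon\sqrt{p_j}$. Together with (14) and $\|\theta^{\rm w}\|\le2\tau$, this shows that a positive multiple of the known vector $\sum_{\lambda_j\ge\varepsilon}\ell_jz^j$ is within $C\sqrt m\,\tau$ of $\theta$. Its normalization is within $\rho=C\sqrt m\,\tau$ of $g$. If the vector is zero, any unit vector of $U$ has this property.

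*Step 5: final gains.* Take $V=U$ and $K=K_0$. For $x\in K$, let $\psi$ be standard Gaussian in $U\cap x^\perp$. Apply the block $\phi=\sqrt{M/d}\,\psi$ and return $\xi=s_0\psi$. By (4) and (9), this is a probe with parameters $d$ and $\nu=2\sigma\sqrt{d/M}$.

Lemma 5 finds $g$ within $\varepsilon/2$, with probability at least $0.99$. The number of blocks is at most
$$Cd\Big(\log\Big(2+\frac{\sqrt m\,\tau}\varepsilon\Big)+\frac{\sigma^2d}{M\varepsilon^2}\Big)\le C\Big(\log^2L+\frac{\tau^2}{\varepsilon^2}\Big),$$
because $d\log(\tau/\varepsilon)\le d^2+\tau^2/\varepsilon^2$ and $d^2\le CM$. The result is within $\varepsilon$ of $\theta$, and deleting the padded tap does not increase the error.

*Length and power.* Since $\tau^2/\varepsilon^2\le1+\sigma^2/\varepsilon^2$, the algorithm needs at most
$$N_b=C\big(\log(1/\varepsilon)+\sigma^2/\varepsilon^2+\log^2L\big)$$
blocks and fails with probability at most $0.05$. We stop it if it exceeds this number or if a step is undefined. Its expected energy is at most $2MN_b$.

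Put $N=40MN_b$. Stop also before any block that would bring the energy above $N$, and fill the remaining time with zero inputs. This enforces (2). By Markov's inequality, it adds at most $0.05$ to the failure probability. ∎

**Remark 1.** When $\sigma=0$, each block can be rescaled without changing its signs. Theorem 7 then holds under the amplitude constraint $|u_k|\le1$.

## 4 Lower bounds

The following bounds use standard counting arguments and Assouad's method (Tsybakov, 2009, Chapter 2).

**Theorem 8.** *Under Assumptions 1 and 2, consider an experiment of length $N$ and accuracy $\varepsilon\le1/4$.*

*(a) $N\ge(L-1)\log_2(1/\varepsilon)-1/2$.*

*(b) $N\ge(L-1)\sigma^2/(36\varepsilon^2)$, even if the experiment has access to the unquantized outputs $y_k$.*

*(c) If the experiment is open-loop and $L\ge4$, then $N\ge cL/\varepsilon$ when $\sigma=0$, and $N\ge cL\sigma/\varepsilon^2$ when $\sigma>0$.*

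**PROOF.** (a) A ball of radius $\varepsilon$ contains at most a fraction $\varepsilon^{L-1}$ of the unit sphere, because surface area is monotone on convex sets. For a fixed seed, $\hat\theta$ takes at most $2^N$ values. Averaging over a uniformly distributed $\theta$ gives $0.9\le2^N\varepsilon^{L-1}$.

(b) Assume $\sigma>0$. Put $t=4\varepsilon/\sqrt{L-1}$, and consider the systems with taps
$$\theta^\chi=(\sqrt{1-16\varepsilon^2},\ t\chi),\qquad\chi\in\{-1,1\}^{L-1}.$$
An estimate within $\varepsilon$ of $\theta^\chi$ gets at most a fraction $1/16$ of the signs $\chi_i$ wrong. The expected fraction of wrong signs is therefore at most $1/16+1/10<1/6$. Hence the total variation distance between the laws of the data, averaged over the pairs that differ in one sign, is at least $2/3$.

By the chain rule and (2), the Kullback–Leibler divergence for such a pair is at most $2t^2N/\sigma^2$, even with unquantized outputs. Pinsker's inequality gives $2/3\le t\sqrt N/\sigma$.

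(c) Let $\sigma=0$. By (a), $N\ge L-1$. For a fixed seed, the hyperplanes $\phi_k^\perp$ cut the sphere into at most
$$2\sum_{i<L}\binom{N-1}i\le2\Big(\frac{\mathrm eN}{L-1}\Big)^{L-1}$$
cells (Cover, 1965). Using this number in place of $2^N$ in (a) gives $N\ge cL/\varepsilon$.

Let $\sigma>0$. Rotate the family in (b) by a uniformly random orthogonal matrix. For every rotation, the average total variation distance is still at least $2/3$, so the average squared Hellinger distance is at least $c$. Given the seed, the outputs are independent, and this squared distance is at most the sum of the contributions of the individual samples.

A neighbouring pair has the form $\sqrt{1-t^2}\,v\pm tv'$, where $(v,v')$ is a uniformly random orthonormal pair and $t^2\le1/3$. Let $\Phi$ be the standard normal distribution function. The function $\mathcal I=\Phi'^2/(\Phi(1-\Phi))$ is integrable. Integrating the Fisher information along the segment between the two systems, a sample with regressor $\phi$ contributes at most
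$$\frac{Ct^2\langle v',\phi\rangle^2}{\sigma^2}\int_{-1}^1\mathcal I\Big(\frac{\sqrt{1-t^2}\,\langle v,\phi\rangle+st\langle v',\phi\rangle}\sigma\Big)\,ds .$$
For $\phi\ne0$, put $\varrho=\langle v',\phi\rangle/\|\phi\|$. Since $L\ge4$, the density of $\langle v,\phi\rangle$ given $v'$ is at most $C\sqrt L/(\|\phi\|\sqrt{1-\varrho^2})$. Also $E[\varrho^2/\sqrt{1-\varrho^2}]\le C/L$. The mean contribution is thus at most $Ct^2\|\phi\|/(\sigma\sqrt L)$.

By (2), $\sum_k\|\phi_k\|\le N\sqrt L$. Therefore $c\le Ct^2N/\sigma$, which is the claim. ∎

**Remark 2.** Theorems 7 and 8 show that the shortest closed-loop experiment has length of exact order
$$L\big(\log(1/\varepsilon)+\sigma^2/\varepsilon^2\big)$$
whenever $\varepsilon\le\exp(-\log^2L)$ or $\varepsilon\le\sigma/\log L$. In the remaining range, they determine it within a factor $O(\log^2L)$.

**Remark 3.** Suppose that $\sigma^2/\varepsilon^2\ge\log(1/\varepsilon)+\log^2L$. The comparator in closed loop is then slower than an ideal converter by at most an absolute factor, however small $\sigma$ is. In open loop, with $L\ge4$, it is slower than in closed loop by a factor of at least $c/\sigma$.

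## 5 Conclusion

For unit-norm FIR systems, real-valued inputs of unit power and white Gaussian noise of level $\sigma\le1$, we have determined the time needed for closed-loop identification through a zero-threshold comparator, up to absolute constants and an additive term $L\log^2L$. Without noise and for fixed $L$, each further bit of accuracy asymptotically costs between $L-1$ and $L$ samples.

The general design needs a finely resolved input and much more computation than the recursion of Jafari et al. (2012), and we have not tried to make its constants small. It remains open whether the term $L\log^2L$ can be removed, what the exact noise-free coefficient is, and whether Theorem 7 holds under an amplitude constraint when $\sigma>0$.

## References

- Akimoto, Y., Auger, A. & Glasmachers, T. (2018). Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. *Proceedings of GECCO*.
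- Baraniuk, R., Foucart, S., Needell, D., Plan, Y. & Wootters, M. (2017). Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Transactions on Information Theory*, 63(6).
- Bourgain, J. & Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57.
- Bussgang, J. (1952). *Crosscorrelation functions of amplitude-distorted Gaussian signals*. Technical Report 216, MIT Research Laboratory of Electronics.
- Casini, M., Garulli, A. & Vicino, A. (2007). Time complexity and input design in worst-case identification using binary sensors. *Proceedings of the 46th IEEE Conference on Decision and Control*, 5528–5533.
- Casini, M., Garulli, A. & Vicino, A. (2011). Input design in worst-case system identification using binary sensors. *IEEE Transactions on Automatic Control*, 56(5), 1186–1191.
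- Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14(3).
- Dasgupta, S., Kalai, A. & Monteleoni, C. (2009). Analysis of perceptron-based active learning. *Journal of Machine Learning Research*, 10.
- Dereziński, M., Khanna, R. & Mahoney, M. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Advances in Neural Information Processing Systems*, 33.
- Feige, U., Raghavan, P., Peleg, D. & Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23(5).
- Godoy, B., Valenzuela, P., Rojas, C., Agüero, J. & Ninness, B. (2014). A novel input design approach for systems with quantized output data. *Proceedings of the European Control Conference*.
- Jafari, K., Juillard, J. & Roger, M. (2012). Convergence analysis of an online approach to parameter estimation problems based on binary observations. *Automatica*, 48(11), 2837–2842.
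- Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liu, X., Ke, J., Shao, M. & Zhao, Y. (2026). Asymptotically efficient recursive identification under one-bit communications achieving original CRLB. arXiv:2603.11964.
- Lucky, R. (1965). Automatic equalization for digital communication. *Bell System Technical Journal*, 44(4).
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, F., Fang, J., Li, H. & Li, S. (2017). Quantization design and channel estimation for massive MIMO systems with one-bit ADCs. arXiv:1704.04709.
- Wang, L., Zhang, J. & Yin, G. (2003). System identification using binary sensors. *IEEE Transactions on Automatic Control*, 48(11), 1892–1907.
- Yan, S. & Zhang, C. (2017). Revisiting perceptron: efficient and label-optimal learning of halfspaces. *Advances in Neural Information Processing Systems*, 30.
- You, K. (2015). Recursive algorithms for parameter estimation with adaptive quantizer. *Automatica*, 52.
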